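\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\myparagraph}[1]{\par\vspace{0.5em}\noindent\textbf{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pow}[1]{^{(#1)}}
\newcommand{\Fbar}{\overline F_\theta}

\title{A Short Convergence Proof for\\ Federated Learning with Superquantile Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence guarantees of $\Delta$-FL, the superquantile-based federated learning algorithm of Pillutla, Laguel, Malick and Harchaoui. The nonconvex and strongly convex cases both follow from one elementary inequality, which is proved for a single client and then averaged. The proof does not smooth the objective, and it needs no bound on the variance or dissimilarity of the gradients. In $T$ rounds, it gives the rate $O(1/\sqrt T)$ in the nonconvex case. In the strongly convex case it gives $O(e^{-T/20}+\log T/T)$ plus the same sampling bias as before, which removes the condition number from the original bound.
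\end{abstract}

\section{Introduction}

In federated learning, a server trains one model for many clients by repeatedly averaging models that the clients have updated on their own data~\cite{fedavg}. When the clients differ, a small average loss can hide large losses on a minority of them. Pillutla, Laguel, Malick and Harchaoui~\cite{source} therefore minimize the \emph{superquantile} of the client losses, that is, the mean loss over the worst $\theta$-fraction of the clients. Their algorithm, $\Delta$-FL, samples $m$ clients per round and averages the local models of those with the largest losses.

The main result of~\cite{source} is a convergence guarantee in two parts, one for nonconvex losses and one for regularized convex losses. There are three obstacles to proving it. The objective is nonsmooth, the aggregation weights depend on the sample, and each client takes several steps between aggregations. The original proof treats the aggregated update as a perturbed stochastic gradient step. In the convex case it also smooths the objective, so that tools for smooth federated optimization apply.

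We show that it is simpler to finish the analysis of each client before aggregating. Only distances and function values then have to be averaged, and no gradient of the superquantile is needed.

\subsection{Contributions}

\myparagraph{One Inequality for a Round}
The local steps of a client, taken together, satisfy the textbook inequality for a single subgradient step. By Jensen's inequality, so does any weighted average of the clients, however the weights were chosen (Lemma~\ref{lem:round}).

\myparagraph{Convergence Analysis}
Comparing the iterate with its proximal point gives the nonconvex guarantee (Theorem~\ref{thm:ncvx}). Comparing it with the minimizer gives the convex guarantee (Theorem~\ref{thm:cvx}). The algorithm and its output rules are those of~\cite{source}, with any number of local steps and any cohort size. The convex bound is stronger than the original, since the smoothness constant of the losses drops out.

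\myparagraph{Sampling Bias}
The original analysis imports a bound on the bias of the minibatch superquantile. We prove this bound in a few lines, directly for sampling without replacement (Lemma~\ref{lem:bias}).

\subsection{Outline}
Section~\ref{sec:related} identifies the sources of the ideas we use. Section~\ref{sec:setup} recalls the algorithm and the guarantees to be proved. The complete proofs are in Section~\ref{sec:theory}, and Section~\ref{sec:discussion} compares them with the original ones.

\myparagraph{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. All balls are closed and centered at the origin. Numbered statements of~\cite{source} refer to its arXiv version.

\section{Related Work}\label{sec:related}

The algorithm, the statements, and the use of the expected minibatch objective to analyze $\Delta$-FL all come from~\cite{source}. We are not aware of a later proof of these guarantees.

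For centralized training, Kawaguchi and Lu~\cite{ordered} and Levy et al.~\cite{levy} view minibatch superquantile steps as stochastic subgradient steps on a surrogate objective. Levy et al.\ bound the bias of the surrogate for i.i.d.\ samples, using order statistics and Chernoff bounds. Lemma~\ref{lem:bias} is the analogue of their bound for sampling without replacement. The closest precedent for our convex theorem is the analysis of minibatch SGD by Mehta et al.~\cite{mehta}. It also avoids smoothing, and it confines the iterates to a ball determined by the regularizer, a device that we borrow. It covers one step per minibatch, started at the origin with decreasing step sizes, and its bias term is different.

Nonsmooth analyses exist for other federated algorithms. Yuan and Li~\cite{yuan} treat FedProx on weakly convex Lipschitz losses. Rahimi and Kalogerias~\cite{federage} obtain an $O(1/\sqrt T)$ rate for convex losses, for a method that places the superquantile in the local objectives and averages uniformly. Luo et al.~\cite{luo} weight local updates by a softmax of the losses to solve constrained minimax problems.

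Our individual tools are classical. Using Lipschitz continuity to replace the function values along a run of steps by the value at its start is the device of Nedi\'c and Bertsekas~\cite{nedic} for incremental subgradient methods. Combining per-machine bounds by Jensen's inequality, with arbitrary mixing weights, appears in the analysis of the distributed perceptron by McDonald et al.~\cite{mcdonald}. The Moreau envelope argument is due to Davis and Drusvyatskiy~\cite{davis} and is also used in~\cite{source}. Telescoping with exponential weights and a logarithmically tuned step size is standard; see Stich~\cite{stich}. Our contribution is to combine these tools so that the rest of the original analysis becomes unnecessary.

\section{Problem Setup}\label{sec:setup}

\subsection{The Superquantile Objective}
Client $i\in[n]$ has a loss $F_i:\R^d\to\R$. Fix $\lambda\ge0$, $\theta\in(0,1]$ and $m\in[n]$, and let $\tilde F_i(w)=F_i(w)+\frac\lambda2\norm{w}^2$. For a nonempty set $S\subset[n]$, define
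\[
F_{\theta,S}(w)=\max_{\pi\in\Pcal_{\theta,S}}\sum_{i\in S}\pi_i\tilde F_i(w),
\qquad
\Pcal_{\theta,S}=\Big\{\pi\in\R^S:\ 0\le\pi_i\le\frac1{\theta|S|},\ \sum_{i\in S}\pi_i=1\Big\}.
\]
The objective is $F_\theta=F_{\theta,[n]}$. Its minibatch surrogate is $\Fbar=\E_S[F_{\theta,S}]$, where $S$ is uniform among the subsets of size $m$.

\subsection{The $\Delta$-FL Algorithm}
The guarantees of~\cite{source} concern its Algorithm~3. The parameters are a step size $\gamma$, a number $\tau\ge1$ of local steps, and a smoothing parameter $\nu\ge0$. One round maps $w=w\pow t$ to $w^+=w\pow{t+1}$ as follows.
\begin{enumerate}
\item[(a)] \emph{Sampling.} Draw a uniform subset $S\subset[n]$ of size $m$, independently of the past.
\item[(b)] \emph{Reweighting.} Choose $\pi\in\Pcal_{\theta,S}$ to maximize $\sum_{i\in S}\pi_iF_i(w)-\nu\sum_{i\in S}\pi_i\log(m\pi_i)$.
\item[(c)] \emph{Local updates.} For $i\in S$, set $w_{i,0}=w$ and $w_{i,k+1}=w_{i,k}-\gamma\nabla\tilde F_i(w_{i,k})$ for $0\le k<\tau$.
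\item[(d)] \emph{Aggregation.} Set $w^+=\sum_{i\in S}\pi_iw_{i,\tau}$.
\end{enumerate}
Since $0\le\sum_{i\in S}\pi_i\log(m\pi_i)\le\log m$ on the simplex, the chosen weights satisfy
\begin{equation}\label{eq:weights}
\sum_{i\in S}\pi_i\tilde F_i(w)\ge F_{\theta,S}(w)-\nu\log m,
\qquad
\sum_{i\in S}\pi_i\tilde F_i(z)\le F_{\theta,S}(z)\quad\text{for all }z.
\end{equation}

\subsection{The Guarantees to Be Proved}
In~\cite{source}, each $F_i$ is $G$-Lipschitz, has an $L$-Lipschitz gradient, and takes values in $[0,B]$.

\myparagraph{Nonconvex Case}
Let $\lambda=\nu=0$. Stationarity is measured through the Moreau envelope
\begin{equation}\label{eq:moreau}
\Phi(w)=\min_z\big\{\Fbar(z)+L\norm{z-w}^2\big\}.
\end{equation}
Let $\hat w$ be drawn uniformly from $w\pow0,\dots,w\pow{T-1}$, and let $\Delta_F=F_\theta(w\pow0)-\inf\Fbar$. Theorem~4 of~\cite{source}, detailed in its Theorem~7, provides a step size such that, up to an absolute constant,
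\begin{equation}\label{eq:old-ncvx}
\E\norm{\nabla\Phi(\hat w)}^2\lesssim\sqrt{\frac{\Delta_FLG^2}{T}}
+(1-\tau^{-1})^{1/3}\Big(\frac{\Delta_FLG}{T}\Big)^{2/3}+\frac{\Delta_FL}{T}.
\end{equation}

\myparagraph{Convex Case}
Let the $F_i$ be convex and $\lambda>0$. Write $w^\star$ for the minimizer of $F_\theta$ and $\delta_0=\norm{w\pow0-w^\star}^2$. The output is
\[
\overline w\pow T=\frac{\sum_{t=0}^T\beta_tw\pow t}{\sum_{t=0}^T\beta_t},
\qquad \beta_t=\Big(1-\frac{\lambda\tau\gamma}{2}\Big)^{-(t+1)}.
\]
Suppose that $\lambda<L$ and $T\ge16\kappa^{3/2}$, where $\kappa=1+L/\lambda$. Theorem~5 of~\cite{source} provides $\gamma,\nu>0$ such that, up to constants and polylogarithmic factors,
\begin{equation}\label{eq:old-cvx}
\E F_\theta(\overline w\pow T)-F_\theta(w^\star)\lesssim
\lambda\delta_0\exp\Big(-\frac{T}{16\kappa^{3/2}}\Big)+\frac{G^2}{\lambda T}
+\frac{G^2\kappa^2}{\lambda T^2}+\frac{B}{\sqrt{\theta m}}.
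\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

\myparagraph{Assumptions}
Throughout, each $F_i$ is nonnegative, differentiable and $G$-Lipschitz, with $G>0$. We do not assume $F_i\le B$ on all of $\R^d$, because a convex function with that property is constant. The convex theorem needs this bound only on a ball, where it always holds for some $B$.

\subsection{Bias due to Partial Participation}

\begin{lemma}\label{lem:bias}
For every $w$, we have $\Fbar(w)\le F_\theta(w)$. If $F_i(w)\le B$ for all $i$, then also $F_\theta(w)\le\Fbar(w)+B/\sqrt{\theta m}$.
\end{lemma}

\begin{proof}
The regularizer cancels, so we may take $\lambda=0$. Let $\pi^S$ attain $F_{\theta,S}(w)$, and extend it by zeros to $[n]$. Each client is sampled with probability $m/n$, so $\E\pi^S\in\Pcal_{\theta,[n]}$. Hence $\Fbar(w)=\sum_i(\E\pi^S_i)F_i(w)\le F_\theta(w)$.

For the second bound, let $\pi^\star$ attain $F_\theta(w)$. Put $u_i=\frac nm\pi_i^\star\in[0,\frac1{\theta m}]$ and $U=\sum_{i\in S}u_i$. We can move $(u_i)_{i\in S}$ into $\Pcal_{\theta,S}$ by lowering entries if $U>1$, or by raising entries if $U<1$; there is room to raise them because the caps add up to $1/\theta\ge1$. The total change is $|U-1|$, so
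\[
\sum_{i\in S}u_iF_i(w)\le F_{\theta,S}(w)+B\,|U-1|.
\]
The left side has mean $F_\theta(w)$, and $\E U=1$. Two distinct clients are both sampled with probability at most $(m/n)^2$, so their indicators have nonpositive covariance. Therefore
\[
\big(\E|U-1|\big)^2\le\operatorname{Var}U\le\frac mn\sum_{i=1}^nu_i^2=\sum_{i=1}^n\pi_i^\star u_i\le\frac1{\theta m}.\qedhere
\]
\end{proof}

\subsection{Progress in One Round}

The curvature $\rho$ in the next lemma may have either sign. It will be $-L$ in the nonconvex case and $\lambda$ in the convex case.

\begin{lemma}\label{lem:round}
Suppose that each $\tilde F_i-\frac\rho2\norm{\cdot}^2$ is convex, with $\gamma>0$ and $\gamma\rho<1$, and put $\eta=\gamma\sum_{k=0}^{\tau-1}(1-\gamma\rho)^k$. Fix $w$. Suppose that the local iterates of every client, started at $w$, lie in a convex set on which $\norm{\nabla\tilde F_i}\le H$ for all $i$. Then, for every $z$ that does not depend on $S$,
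\[
\E_S\norm{w^+-z}^2\le(1-\rho\eta)\norm{w-z}^2-2\eta\big(\Fbar(w)-\Fbar(z)-\tau\gamma H^2-\nu\log m\big).
\]
\end{lemma}

\begin{proof}
Fix a client $i$ and $k<\tau$. Since $\norm{w_{i,k}-w}\le k\gamma H$, we have $\tilde F_i(w_{i,k})\ge\tilde F_i(w)-k\gamma H^2$. Expand the square, use $\langle\nabla\tilde F_i(x),x-z\rangle\ge\tilde F_i(x)-\tilde F_i(z)+\frac\rho2\norm{x-z}^2$, and then use $k+\frac12\le\tau$:
\begin{align*}
\norm{w_{i,k+1}-z}^2
&\le(1-\gamma\rho)\norm{w_{i,k}-z}^2-2\gamma\big(\tilde F_i(w_{i,k})-\tilde F_i(z)\big)+\gamma^2H^2\\
&\le(1-\gamma\rho)\norm{w_{i,k}-z}^2-2\gamma\big(\tilde F_i(w)-\tilde F_i(z)-\tau\gamma H^2\big).
\end{align*}
The last bracket does not depend on $k$. Iterating, and noting that $(1-\gamma\rho)^\tau=1-\rho\eta$, we get
\[
\norm{w_{i,\tau}-z}^2\le(1-\rho\eta)\norm{w-z}^2-2\eta\big(\tilde F_i(w)-\tilde F_i(z)-\tau\gamma H^2\big).
\]
By Jensen's inequality, $\norm{w^+-z}^2\le\sum_{i\in S}\pi_i\norm{w_{i,\tau}-z}^2$. Average the last display with the weights $\pi_i$, apply~\eqref{eq:weights}, and take the expectation over $S$.
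\end{proof}

\subsection{Convergence: Nonconvex Case}

An $L$-Lipschitz gradient makes $F_i+\frac L2\norm{\cdot}^2$ convex, and we use only this consequence. It passes to maxima and averages, and hence to $\Fbar$. The function minimized in~\eqref{eq:moreau} is then $L$-strongly convex, with a unique minimizer $z$. The standard formula for the gradient of a Moreau envelope states that $\Phi$ is differentiable with $\nabla\Phi(w)=2L(w-z)$; see~\cite[Eq.~(1.3)]{davis}.

\begin{theorem}\label{thm:ncvx}
Let $\lambda=\nu=0$, and suppose that each $F_i+\frac L2\norm{\cdot}^2$ is convex, where $L>0$. Given $T\ge1$ and any $\Delta\ge\Phi(w\pow0)-\inf\Fbar$, define $\gamma\ge0$ by $(1+\gamma L)^\tau=1+\sqrt{\Delta L/(G^2T)}$. Then
\[
\E\norm{\nabla\Phi(\hat w)}^2\le6\sqrt{\frac{\Delta LG^2}{T}}.
\]
\end{theorem}

Since $\Phi\le\Fbar\le F_\theta$, we may take $\Delta=\Delta_F$, which gives~\eqref{eq:old-ncvx}.

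\begin{proof}
Note that $\Phi\ge\inf\Fbar$. If $\Delta=0$, the iterates stay at a minimizer of $\Phi$, so assume $\Delta>0$. Let $w=w\pow t$, and let $z$ be the minimizer in~\eqref{eq:moreau}. Strong convexity gives $\Fbar(w)-\Fbar(z)\ge\frac{3L}2\norm{w-z}^2$. Apply Lemma~\ref{lem:round} with $\rho=-L$ and $H=G$. Here $\eta=\sqrt{\Delta/(LG^2T)}$ and $\tau\gamma\le\eta$, so
\begin{align*}
\E_S\Phi(w^+)&\le\Fbar(z)+L\,\E_S\norm{w^+-z}^2\\
&\le\Fbar(z)+L(1-2L\eta)\norm{w-z}^2+2L\eta^2G^2
=\Phi(w)-\frac\eta2\norm{\nabla\Phi(w)}^2+2L\eta^2G^2.
\end{align*}
Taking expectations and summing over $t<T$ gives $\E\norm{\nabla\Phi(\hat w)}^2\le2\Delta/(\eta T)+4L\eta G^2$, which is the claim.
\end{proof}

\subsection{Convergence: Convex Case}

\begin{theorem}\label{thm:cvx}
Let $\lambda>0$. Suppose that each $F_i$ is convex, and is at most $B$ on the ball $W$ of radius $\max\{\norm{w\pow0},G/\lambda\}$. For all $T\ge1$, $\nu\ge0$ and $s:=\lambda\tau\gamma\in(0,\frac1{10}]$,
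\begin{equation}\label{eq:general}
\E F_\theta(\overline w\pow T)-F_\theta(w^\star)\le\frac{\lambda\delta_0}{3(e^{sT/2}-1)}+\varepsilon,
\qquad
\varepsilon:=\frac{8sG^2}{\lambda}+\nu\log m+\frac B{\sqrt{\theta m}}.
\end{equation}
In particular, let $T\ge10$ and $\ell=\log\max\{e,\lambda^2\delta_0T/G^2\}$. Choose $s=\min\{\frac1{10},\frac{2\ell}T\}$ and any $\nu\ge0$ with $\nu\log m\le G^2/(\lambda T)$. Then
\begin{equation}\label{eq:tuned}
\E F_\theta(\overline w\pow T)-F_\theta(w^\star)\le\lambda\delta_0\,e^{-T/20}+\frac{18\,G^2\ell}{\lambda T}+\frac B{\sqrt{\theta m}}.
\end{equation}
\end{theorem}

\begin{remark}[About the Rate]
The hypotheses of~\eqref{eq:old-cvx} give $\kappa>2$ and $T\ge16\kappa^{3/2}>20$, so~\eqref{eq:tuned} implies~\eqref{eq:old-cvx}. Nothing is lost in the hidden logarithms. In the detailed bound~\cite[Thm.~8]{source}, the coefficient of $G^2/(\lambda T)$ is $(\frac1{\theta m}+\log m)\ell'$, where $\ell'=\log\max\{e,\theta m\lambda^2\delta_0T/G^2\}$. This coefficient is at least $\ell$. Indeed, if $\theta m\ge1$, then $\ell\le\ell'$ and $\frac1{\theta m}+\log m\ge\frac1m+\log m\ge1$. If $\theta m<1$, then $\ell\le\ell'+\log\frac1{\theta m}\le\frac{\ell'}{\theta m}$.
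\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
A local step sends $x$ to $(1-\gamma\lambda)x+\gamma\lambda\,(-\nabla F_i(x)/\lambda)$, a convex combination of $x$ and a point of norm at most $G/\lambda$. So local steps and aggregation preserve every ball of radius at least $G/\lambda$. In particular, all iterates lie in $W$. Moreover, $\norm{w^\star}\le G/\lambda$, because $-\lambda w^\star$ is a subgradient of the convex $G$-Lipschitz function $F_\theta-\frac\lambda2\norm{\cdot}^2$.

Let $w=w\pow t$ and $r=\norm{w-w^\star}$. The ball of radius $r+G/\lambda$ contains $w$, and hence all local iterates of this round. On it, $\norm{\nabla\tilde F_i}\le H:=2G+\lambda r$, and $H^2\le8G^2+2\lambda^2r^2$. Lemma~\ref{lem:round} with $\rho=\lambda$ and $z=w^\star$, followed by Lemma~\ref{lem:bias}, gives
\[
\E_S\norm{w^+-w^\star}^2\le\big(1-\lambda\eta(1-4s)\big)r^2-2\eta\big(F_\theta(w)-F_\theta(w^\star)-\varepsilon\big).
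\]
Since $(1-\gamma\lambda)^k\ge1-s$ for $k<\tau$, we have $\lambda\eta\ge0.9\,s$, and so $\lambda\eta(1-4s)\ge s/2$. Write $\delta_t=\E\norm{w\pow t-w^\star}^2$ and $\beta_{-1}=1$. Taking expectations and multiplying by $\beta_t$ yields
\[
2\eta\beta_t\big(\E F_\theta(w\pow t)-F_\theta(w^\star)-\varepsilon\big)\le\beta_{t-1}\delta_t-\beta_t\delta_{t+1}.
\]
Sum over $t=0,\dots,T$, where $w\pow{T+1}$ is used only in the analysis. The right sides add up to at most $\delta_0$, while
\[
2\eta\sum_{t=0}^T\beta_t=\frac{4\eta}{s}(\beta_T-1)\ge\frac3\lambda\big(e^{sT/2}-1\big).
\]
The convexity of $F_\theta$ now gives~\eqref{eq:general}.

For the stated parameters, $sT/2=\min\{T/20,\ell\}\ge\frac12$, so $3(e^{sT/2}-1)\ge e^{sT/2}$. The first term of~\eqref{eq:general} is thus at most $\lambda\delta_0(e^{-T/20}+e^{-\ell})\le\lambda\delta_0e^{-T/20}+G^2/(\lambda T)$. Finally, $\varepsilon\le(16\ell+1)G^2/(\lambda T)+B/\sqrt{\theta m}$ and $\ell\ge1$, which proves~\eqref{eq:tuned}.
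\end{proof}

\section{Discussion}\label{sec:discussion}

\myparagraph{Comparison with the Original Proof}
The convex analysis in~\cite{source} rests on five auxiliary results: imported bias and gradient-variance bounds (Property~9), the smoothness of the entropically smoothed objective (Property~10), a gradient dissimilarity bound (Proposition~11), a recursion for the client drift (Proposition~12), and a tuning lemma (Lemma~13) that is applied to both $\gamma$ and $\nu$. It also transfers its estimate from the minimizer of the surrogate to $w^\star$.

Of these, we keep only the bias bound, and we prove it. The drift is handled by the triangle inequality $\norm{w_{i,k}-w}\le k\gamma H$. No transfer between minimizers is needed, because Lemma~\ref{lem:round} holds for every comparison point. The same lemma replaces the separate decomposition that~\cite{source} carries out in the nonconvex case.

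\myparagraph{Why the Lipschitz Estimate Suffices}
Our error of order $\tau\gamma G^2$ may look wasteful next to the variance term $\tau\gamma G^2/(\theta m)$ of the smooth analysis. However, that analysis works with a smoothness constant larger than $G^2/\nu$, and its step size condition forces $\tau\gamma G^2\le\nu/4$. For $m\ge2$, our error is therefore within a constant factor of, or smaller than, the error $\nu\log m$ that smoothing already incurs. Theorem~\ref{thm:cvx} also allows $\nu=0$, so the convex case needs no smoothed reweighting.

\myparagraph{Scope}
Theorems~4 and~5 of~\cite{source} assert that suitable parameters exist. We prove these assertions with our own explicit choices, which differ from those in its appendix. As in~\cite{source}, the convergence results concern exact reweighting. The separate privacy and utility theorem for quantile estimation is not treated here.

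\section{Conclusion}

Both convergence guarantees of $\Delta$-FL follow from a distance inequality for one client, Jensen's inequality, and a second-moment estimate of the sampling bias. The argument recovers the nonconvex rate and frees the strongly convex rate from the condition number, for any number of local steps.

\end{document}
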